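# A Second Ridge Costs Half a Power of $n$: Learning Ridge Directions from Random Samples Alone

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately the directions of $f(x)=\sum_{l=1}^m g_l(a_l^Tx)$ can be learned from exact values at $n\ge Cd$ independent uniform points of the sphere $\sqrt d\,\mathbb S^{d-1}$. The number $m$ is fixed and the directions are linearly independent and well conditioned. The unknown profiles have $s\ge2$ bounded derivatives and stay away from constants ($m=1$) or quadratics ($m\ge2$). For one ridge the minimax error has order $d\,n^{-s-1}\log^{1-s}(n/d)$, and every function of the class that fits the data attains it. For every $m\ge2$ the order is $\sqrt d\,n^{-s-1/2}$. Fitting the data is then no longer enough: the worst exact fit has error $n^{-s}$, up to logarithms. The results concern sampling complexity, not running time.

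***Index Terms*—** Ridge functions, random samples, minimax rates, divided differences, random graphs

## 1. INTRODUCTION

A standard way to make a function of many variables learnable is to assume that it has the form

$$f(x)=\sum_{l=1}^m g_l(a_l^Tx).\tag{1}$$

Once the directions $a_l$ are known, only the univariate profiles $g_l$ remain to be found.

Tyagi and Cevher [1], following Fornasier, Schnass and Vybíral [2], learn the direction of a single ridge by drawing random base points on a sphere and taking finite differences around each. Their accuracy is set by the step size, and they expect the case $m>1$ to be similar. We ask what happens when the finite differences are removed. *How much do the base points alone reveal about the directions, and is one ridge still representative of several?*

**Previous work:** The scheme of [1] uses $O(d)$ values if $g'(0)\ne0$, and $O(d^4)$ values if $g'(0)=0\ne g''(0)$. With independent samples, (1) is the single-index or projection pursuit model. It is usually studied with noise, and the standard rate for directions is then $n^{-1/2}$. For one monotone profile and no noise, Lanteri, Maggioni and Vigogna [3] obtain $n^{-1}$ up to logarithms. Pan, Xia and Chan [4] recover a direction from the ranking of random antipodal pairs, which gives $d/n^2$ up to logarithms for one increasing profile. For sums, identifiability is treated in [5, 6], and recovery from averaged derivatives in [7, 8]. We know of no published sharp rate for exact independent samples and unknown smooth profiles.

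**Our contribution:** Under the assumptions of Section 2, we find the minimax rate up to constants, jointly in $n$ and $d$, for every fixed $m$. The exponent of $n$ falls from $s+1$ to $s+\frac12$ when a second ridge is added, and it falls no further.

The cause is geometric. Along one direction, some sample points nearly coincide by accident, and these supply very fine finite differences. With two directions, a near coincidence that cancels one profile leaves the other untouched. Cancelling both would take a cycle of near coincidences, and we show that they typically form a forest.

**Organization:** Section 2 fixes the model. Section 3 proves the upper bounds, then the lower bounds, and ends with the main theorem and a comparison of rates. Section 4 concludes.

## 2. PROBLEM SETUP AND ASSUMPTIONS

Let $\mu$ be the uniform measure on $\sqrt d\,\mathbb S^{d-1}$. This is the sampling measure of [1], dilated so that projections have variance one. We observe independent $x_1,\dots,x_n\sim\mu$ and $y_i=f(x_i)$.

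Fix integers $m\ge1$, $s\ge2$ and reals $R\ge1$, $\kappa>0$. We assume $d\ge2m+3$ and $d>R^2$. The class $\mathcal F_m$ consists of the functions (1) with the following properties.

- **(A1)** $\|g_l^{(j)}\|_{L_\infty(\mathbb R)}\le1$ for $0\le j\le s$, the last derivative being a weak one.
- **(A2)** $A=[a_1\cdots a_m]$ has unit columns and smallest singular value at least $\kappa$.
- **(A3)** On $[-R,R]$, each $g_l$ has uniform distance at least $\kappa$ from the constants if $m=1$, and from the polynomials of degree at most two if $m\ge2$.

Some condition like (A3) is needed, since a sum of two quadratic ridges does not determine its directions. Put $g_0=\frac12\sin$. We take $\kappa$ so small that $g_0$ has distance at least $2\kappa$ from the quadratics on $[-R,R]$. In particular $\kappa\le\frac14$.

For unit vectors let $\sin(a,b)=(1-(a^Tb)^2)^{1/2}$, which is a metric on lines. The error $D(A,B)$ is the Hausdorff distance, in this metric, between the columns of $A$ and those of $B$. An *interpolant* is any $\tilde f=\sum_l\tilde g_l(b_l^T\,\cdot)\in\mathcal F_m$ with $\tilde f(x_i)=y_i$ for all $i$. We write $B$ for its matrix of directions. The parameter set is compact under locally uniform convergence, so an interpolant can be selected measurably.

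Fix a failure probability $\gamma\in(0,1)$. Constants $c,C>0$ depend only on $m,s,R,\kappa,\gamma$ and may change between occurrences.

**Proposition 1.** *There is $\rho\in(0,1]$, depending only on $R$, with the following property. The projection of $x\sim\mu$ onto a subspace of dimension $k\le2m$ has a density $p(v)\le Ce^{-c\|v\|^2}$. For $\|v\|\le R+\rho$ we have $p(v)\ge c$ and $1-\|v\|^2/d\ge c$.*

*Proof.* The density is $c_{d,k}(1-\|v\|^2/d)_+^{(d-k-2)/2}$ with $c\le c_{d,k}\le C$. Choose $\rho$ with $(R+2\rho)^2\le\lfloor R^2\rfloor+1\le d$. ∎

We use three standard results.

- **(T1)** [9, Thm. 4.6.1] If $n\ge d$, then with probability at least $1-2e^{-n}$ we have $\sum_i(v^Tx_i)^2\le Cn\|v\|^2$ for all $v$.
- **(T2)** [10] For any law on $\mathbb R^N$, with probability at least $1-\gamma$, a sample of size $C(k,\eta,\gamma)N$ meets every intersection of $k$ half-spaces of probability at least $\eta$.
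- **(T3)** [11] For $\eta\le1$, the profiles satisfying (A1) have an $\eta$-net in $C[-T,T]$ of cardinality at most $\exp(C(s,T)\eta^{-1/s})$.

For independent uniform variables on $[0,1]$ and $0<t\le1$, we also recall that

$$\mathbb P(U_1\cdots U_s\le t)=t\sum_{j<s}\frac{\log^j(1/t)}{j!}.\tag{2}$$

## 3. THE ANALYSIS

Section 3.1 bounds the error of every interpolant of one ridge. Section 3.2 does the same for sums, and then improves on an interpolant by averaging. Section 3.3 gives the lower bounds, and Section 3.4 collects the results.

### 3.1. Approximation of one direction

Put $z_i=a^Tx_i$. Call a set of $s+1$ indices *$t$-tight* if it has a member $j$ with $\prod_{i\ne j}|z_i-z_j|\le tn^{-s}$, the product being over the set.

**Lemma 1.** *Let $I_0\subset[-R-\rho,R+\rho]$ be an interval of length $r$, and let $C_1\ge1$. There are $C_2,C_3$, depending also on $r$ and $C_1$, such that the following holds for $n\ge C_3d$ and $t=C_2(d/n)\log^{1-s}(n/d)$. With probability at least $1-\gamma/3$, there are at least $C_1d$ disjoint $t$-tight sets whose $z_i$ lie in $I_0$.*

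*Proof.* Extend the sample to an infinite sequence and keep its first $N$ points, where $N$ is Poisson with mean $n/2$. Then $\mathbb P(N>n)\le2/n$. By Proposition 1, the retained $z_i$ can be thinned to a homogeneous Poisson process of intensity $cn$ on $I_0$.

Take $\lfloor rn\rfloor$ disjoint subintervals of length $1/n$. Each contains exactly $s+1$ points with probability at least $c$. Given this and the position of one point, each other point independently lies within $v/n$ of it with probability at least $v$, for $v\le1$. By (2), each subinterval therefore yields a $t$-tight set with probability at least $ct\log^{s-1}(1/t)$, independently of the others.

For large $C_3$ we have $t\le(d/n)^{1/2}$. The number of successes is then binomial with mean at least $cC_2d$. Take $C_2$ large and apply Chebyshev's inequality. ∎

**Theorem 1.** *Let $f\in\mathcal F_1$ and $n\ge Cd$. With probability at least $1-\gamma$, every interpolant $\tilde g(b^T\cdot)$ satisfies*

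$$\sin(a,b)\le C\,d\,n^{-s-1}\log^{1-s}(n/d).$$

*Proof.* By (A3), $|g'(z_*)|\ge2\lambda:=\kappa/R$ at some $z_*\in[-R,R]$. Negating $f$ if necessary, we have $g'\ge\lambda$ on $I=[z_*-r,z_*+r]$, where $r=\min(\lambda,\rho/2)$. After a sign change, write $b=a\cos\phi+w\sin\phi$ with $w\perp a$ a unit vector. We may assume $0<\phi\le\pi/2$.

*A rough bound.* Let $\eta\le\rho/2$ be a small constant. By Proposition 1 and (T2), the following holds with probability at least $1-\gamma/3$, for all $w$ at once. Every point of the disc of radius $r$ about $(z_*,0)$ is within $\eta$ of some $(z_i,w^Tx_i)$. Both profiles are 1-Lipschitz, so on this disc

$$|\tilde g(z\cos\phi+v\sin\phi)-g(z)|\le2\eta.$$

The points $(z_*,0)$ and $(z_*+r\sin\phi,-r\cos\phi)$ give $\tilde g$ the same argument. Hence $\lambda r\sin\phi\le4\eta$. Taking $v=0$ now gives $|\tilde g-g|\le C\eta$ on $I$. Second derivatives are bounded, so $|\tilde g'-g'|\le C\sqrt\eta$ there. For small $\eta$, therefore, $\tilde g'\ge\lambda/2$ on $I$, and $\phi$ is below any prescribed constant.

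*The sharp bound.* Write $x_i=z_ia+(1-z_i^2/d)^{1/2}\omega_i$. The $\omega_i$ are independent, uniform on the sphere of radius $\sqrt d$ in $a^\perp$, and independent of the $z_i$. Apply Lemma 1 to the middle half of $I$, and label each tight set so that $z_0<\dots<z_s$. For fixed $w$, the event

$$(-1)^jw^T\omega_j\in[\tfrac12,1],\qquad j=0,\dots,s,\tag{3}$$

has probability at least $c$. It is an intersection of $2s+2$ half-spaces in $(\omega_0,\dots,\omega_s)$. If $C_1$ is large, (T2) shows that with probability at least $1-\gamma/3$, every $w$ satisfies (3) on some tight set. On that set,

$$b^Tx_j-z_j=\sin\phi\,\big[(1-z_j^2/d)^{1/2}w^T\omega_j-z_j\tan(\phi/2)\big]$$

has sign $(-1)^j$ and modulus between $c\sin\phi$ and $r/2$.

Let $e=g-\tilde g$. By interpolation, $e(z_j)=\tilde g(b^Tx_j)-\tilde g(z_j)$. This has sign $(-1)^j$ and modulus at least $c\sin\phi$. So all terms of the divided difference

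$$\sum_{j=0}^s\frac{e(z_j)}{\prod_{i\ne j}(z_j-z_i)}$$

have the same sign. The sum has modulus at most $\|e^{(s)}\|_\infty/s!\le1$, and one term has modulus at least $c\,n^s\sin\phi/t$. Thus $\sin\phi\le Ctn^{-s}$. ∎

### 3.2. Approximation of several directions

Here $m\ge2$. Write $\Delta_vF=F(\cdot+v)-F$. For $J=[u,u+4t]$, let $\psi_J$ take the values $-1,3,-3,1$ on the four quarters of $J$, and set

$$\beta_J(g)=\frac1{|J|}\int_J\psi_Jg=\frac1{4t}\int_u^{u+t}\Delta_t^3g.$$

This functional vanishes on quadratics.

**Lemma 2.** *There is a finite family $\mathcal J$ of subintervals of $[-R,R]$, independent of $d$ and of length at most $\kappa\rho/(2m)$, such that $\max_{J\in\mathcal J}|\beta_J(g)|\ge c$ whenever $g$ satisfies (A1) and (A3).*

*Proof.* The closure of these profiles in $C[-R,R]$ is compact and contains no quadratic. If $\beta_J(g)=0$ for all short $J$, then every mollification of $g$ has zero third derivative, so $g$ is quadratic. The open sets $\{\beta_J\ne0\}$ therefore cover the closure. Take a finite subcover. The maximum over it is continuous and positive on a compact set. ∎

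The next lemma quantifies the classical device of annihilating ridges by differences [5]. Let $b_1^*,\dots,b_m^*$ be the basis of $\operatorname{span}B$ dual to $b_1,\dots,b_m$. By (A2), $\|b_j^*\|\le1/\kappa$.

**Lemma 3.** *There is a constant $c_0>0$ such that all $f,\tilde f\in\mathcal F_m$ satisfy*

$$\mu\{|f-\tilde f|\ge c_0D(A,B)\}\ge c_0.$$

*Proof.* Let $\tau=D(A,B)>0$. By symmetry, assume $\sin(a_1,b_j)\ge\tau$ for all $j$. In $E=\operatorname{span}(A,B)$ we choose three vectors with $a_1^Tv_i=1$:

- $v_1$ is orthogonal to $a_2,\dots,a_m$, and $\|v_1\|\le1/\kappa$;
- $v_2$ is orthogonal to all $b_j$ except possibly one, $b_l$, and $\|v_2\|\le2m/\kappa$;
- $v_3$ is orthogonal to $b_l$, and $\|v_3\|\le1/\tau$.

To find $v_2$, write $a_1=\sum_j(a_1^Tb_j^*)b_j+a_\perp$. Either $\|a_\perp\|\ge\frac12$ or some $|a_1^Tb_l^*|\ge\frac1{2m}$. Take the appropriate multiple of $a_\perp$ or of $b_l^*$.

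Let $J=[u,u+4t]$ be given by Lemma 2 for $g_1$, and let $N=\lceil1/\tau\rceil$. Then

$$\Delta_{tv_1}\Delta_{tv_2}\Delta_{tv_3/N}(f-\tilde f)(x)=H(a_1^Tx),\qquad H=\Delta_t^2\Delta_{t/N}g_1.\tag{4}$$

Since $\Delta_t^3g_1(z)=\sum_{j=0}^{N-1}H(z+jt/N)$, some $z_*\in J$ has $|H(z_*)|\ge c/N$. Also $|H'|\le4t/N$. So (4) has modulus at least $c\tau$ on a ball $U\subset E$ about $z_*a_1$, of constant radius at most $\rho/2$.

For each $x\in U$, one of the eight points involved in (4) has $|f-\tilde f|\ge c\tau/8$. The three shifts have total length at most $4mt/\kappa\le\rho/2$. Hence this inequality holds on a set of volume at least $\operatorname{vol}(U)/8$ inside the ball of radius $R+\rho$ in $E$. Both functions depend only on the projection onto $E$, so Proposition 1 finishes the proof. ∎

**Theorem 2.** *Let $m\ge2$, $f\in\mathcal F_m$ and $n\ge Cd$. With probability at least $1-\gamma$, every interpolant satisfies $D(A,B)\le Cn^{-s}$.*

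*Proof.* For dyadic $\tau\in[C_1n^{-s},1]$, let $\mathcal G_\tau$ consist of the $\tilde f\in\mathcal F_m$ with $\tau\le D(A,B)\le2\tau$. Each $b_l$ is then within $3\tau$ of some $\pm a_k$. By a volume bound and (T3), there is $\mathcal N_\tau\subset\mathcal G_\tau$ with

$$\log|\mathcal N_\tau|\le C(\epsilon)(d+\tau^{-1/s})$$

such that each $\tilde f\in\mathcal G_\tau$ has an $f^\circ\in\mathcal N_\tau$ satisfying, for all $l$,

$$\|b_l-b_l^\circ\|\le\epsilon^2\tau,\qquad|\tilde g_l-g_l^\circ|\le\epsilon\tau\ \text{ on }[-1/\epsilon,1/\epsilon].$$

On the event (T1), all but $C\epsilon^2n$ indices satisfy $|x_i^Tb_l^\circ|\le1/\epsilon$ and $|x_i^T(b_l-b_l^\circ)|\le\epsilon\tau$ for every $l$. At these indices, $|\tilde f-f^\circ|\le2m\epsilon\tau$. Fix $\epsilon$ with $2m\epsilon<c_0$ and $C\epsilon^2<c_0/2$.

By Lemma 3 and Chernoff's bound, a given $f^\circ$ differs from $f$ by at least $c_0\tau$ at $c_0n/2$ or more sample points, except with probability $e^{-c_0n/8}$. When it does, no $\tilde f$ assigned to it is an interpolant. For large $C_1$ and $n/d$, a union bound covers all $f^\circ$ and all $O(\log n)$ values of $\tau$. ∎

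We now gain a factor $\sqrt{d/n}$ by a one-step correction, in the manner of semiparametric statistics [12]. Its variance is reduced by a control variate, which we build with Krieg's multilevel Monte Carlo method [13].

**Theorem 3.** *Let $m\ge2$ and $n\ge Cd$. There is an estimator $\hat A$ such that, for every $f\in\mathcal F_m$, with probability at least $1-\gamma$,*

$$D(A,\hat A)\le C\sqrt d\,n^{-s-1/2}.$$

*Proof.* Split the sample into three nearly equal parts. Let $B$ come from an interpolant of the first part. Condition on that part, and assume the conclusion of Theorem 2, applied with $\gamma/2$. By (A2), after relabelling and sign changes,

$$a_k=b_k+\eta_k,\qquad\|\eta_k\|\le Cn^{-s}.$$

Write $\zeta=B^Tx$ and $x=\sum_j\zeta_jb_j^*+x_\perp$.

Fix $l$ and $J\in\mathcal J$, with midpoint $z_J$. Let $Q\subset\mathbb R^m$ be the cube of side $|J|$ centred at $z_JB^Tb_l$. Its $l$th side is $J$, and $\|x-x_\perp\|\le R+\rho$ when $\zeta\in Q$. Let $\nu$ be the law under which $\zeta$ is uniform on $Q$ and $x$ has the same conditional law given $\zeta$ as under $\mu$. By Proposition 1, the known density $q=d\nu/d\mu$ is at most $C$, and $\|x_\perp\|^2\ge cd$ on its support. Under $\nu$ the $\zeta_j$ are independent, and given $\zeta$ the vector $x_\perp$ is uniform on a sphere in $(\operatorname{span}B)^\perp$.

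*The control variate.* Let $V_j\subset L_2(\nu)$ consist of the sums $\sum_kh_k(\zeta_k)$ in which each $h_k$ is piecewise polynomial of degree less than $s$ on $2^j$ equal pieces. This space is the orthogonal sum of the constants and $m$ univariate spaces of mean zero. Legendre bases therefore show that its reproducing kernel satisfies $K_j(x,x)\le ms^22^j$. Moreover $\operatorname{dist}(f,V_j)\le C(2^{-js}+n^{-s})$.

Put $\hat f_{-1}=0$. Using $N_j$ fresh points of the second part, set

$$\hat f_j=\hat f_{j-1}+\frac1{N_j}\sum_iq(x_i)\big(y_i-\hat f_{j-1}(x_i)\big)K_j(x_i,\cdot).$$

The conditional mean of $\hat f_j$ is the projection of $f$ onto $V_j$. Hence

$$\mathbb E\|f-\hat f_j\|_{L_2(\nu)}^2\le\operatorname{dist}(f,V_j)^2+\frac{C2^j}{N_j}\,\mathbb E\|f-\hat f_{j-1}\|_{L_2(\nu)}^2.$$

Take $N_j=C'2^j$, with $C'$ so large that the last fraction is at most $4^{-s-1}$. The sample lasts until $2^j\ge cn$. By induction, the final function $\hat f$ satisfies

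$$\mathbb E\|f-\hat f\|^2_{L_2(\nu)}\le Cn^{-2s}.\tag{5}$$

*The correction.* Let $\Phi(z)=\int_z^{\max J}\psi_J$ for $z\in J$. Integration by parts gives $\mathbb E_\nu[\Phi(\zeta_l)g'(\zeta_l)]=\beta_J(g)$. In particular, $\Phi(\zeta_l)$ is orthogonal to $1$ and to $\zeta_l$. On the support of $\nu$ define

$$\Psi(x)=\Phi(\zeta_l)\Big(\sum_{j\ne l}\frac{\zeta_j-\mathbb E_\nu\zeta_j}{\operatorname{Var}_\nu\zeta_j}\,b_j+\frac{d-m}{\|x_\perp\|^2}\,x_\perp\Big).$$

Then $\|\Psi\|\le C\sqrt d$, and $\mathbb E_\nu[h\Psi]=0$ for every $h=\sum_kh_k(\zeta_k)$. With $\eta_{ki}=\eta_k^Tb_i^*$, Taylor's formula reads

$$f=\sum_kg_k(\zeta_k)+\sum_kg_k'(\zeta_k)\Big(\sum_i\eta_{ki}\zeta_i+\eta_k^Tx_\perp\Big)+O\Big(\sum_k(\eta_k^Tx)^2\Big).$$

By independence, $g_k'(\zeta_k)\zeta_i$ is orthogonal to $\Phi(\zeta_l)(\zeta_j-\mathbb E_\nu\zeta_j)$ unless $\{k,i\}=\{l,j\}$. The case $i=l$ also vanishes, since $\Phi(\zeta_l)\perp\zeta_l$. Terms linear in $x_\perp$ have mean zero, and among those quadratic in $x_\perp$ only $k=l$ survives. Writing $\beta=\beta_J(g_l)$, we obtain

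$$\mathbb E_\nu[(f-\hat f)\Psi]=\beta(\eta_l-\eta_{ll}b_l)+O(\sqrt d\,n^{-2s}).\tag{6}$$

Similarly, $\mathbb E_\nu[f\psi_J(\zeta_l)]=\beta+O(n^{-s})$.

Let $\hat\Lambda$ and $\hat\beta$ be the averages of $q(f-\hat f)\Psi$ and $qf\psi_J(\zeta_l)$ over the third part. There are at most $C$ pairs $(l,J)$. By (5), (6) and Chebyshev's inequality, with probability at least $1-\gamma/2$ all of them satisfy

$$\|\hat\Lambda-\beta(\eta_l-\eta_{ll}b_l)\|\le C\sqrt d\,n^{-s-1/2},\qquad|\hat\beta-\beta|\le Cn^{-1/2}.$$

For each $l$ choose $J$ to maximize $|\hat\beta|$. Lemma 2 gives $|\hat\beta|\ge c$, and so

$$b_l+\hat\Lambda/\hat\beta=(1-\eta_{ll})a_l+O(\sqrt d\,n^{-s-1/2}).$$

Normalize this vector to obtain $\hat a_l$. ∎

### 3.3. Limits of approximation

Put $h=\epsilon/n$, with $\epsilon\in(0,1)$ to be chosen. In this subsection, only constants written $C_\epsilon$ or $c_\epsilon$ depend on $\epsilon$. Let $\chi$ be smooth, with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. We draw $f$ at random as

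$$f(x)=(g_0+W_1)\big((e_1+\theta)^Tx\big)+\sum_{l=2}^m(g_0+W_l)(e_l^Tx),\qquad W_l=\sum_{\lambda\in\Lambda_l}\xi_\lambda\chi_\lambda.\tag{7}$$

The $\Lambda_l$ are disjoint finite index sets. The $\chi_\lambda$ are smooth bumps, specified below, with

$$\sum_{\lambda\in\Lambda_l}|\chi_\lambda^{(j)}|\le\kappa/4\qquad(0\le j\le s).\tag{8}$$

The $\xi_\lambda$ have density $\cos^2(\pi\xi/2)$ on $[-1,1]$. The vector $\theta\perp e_1$ has density proportional to $(1-\|\theta\|^2/\delta^2)_+^2$. All of these are independent of each other and of the sample points. If $\delta$ is below a small constant, then $f\in\mathcal F_m$, with first direction $(e_1+\theta)/\|e_1+\theta\|$.

Fix the sample points. The data vector has the form $Y=Y_0(\theta)+M(\theta)\xi$. Say that a bump *touches* $x_i$ if its argument in (7) at $x_i$ lies in its support for some $\|\theta\|\le\delta$. The next lemma adapts the integration by parts behind the van Trees inequality [14] to exact data.

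**Lemma 4.** *Let $\mathcal I$ contain all but at most $(d-1)/2$ sample indices. For $i\in\mathcal I$, suppose that $w_i(\theta)$ is smooth in $\theta$, that $M(\theta)w_i(\theta)$ is the $i$th unit vector of $\mathbb R^n$, and that $\|w_i(\theta)\|\le L_i$. Let $\Lambda(i)$ contain the bumps touching $x_i$ and the support of every $w_i(\theta)$. Suppose $\Lambda(i)$ meets $\Lambda(j)$ for at most $N_i$ indices $j\in\mathcal I$. Then every estimator $\hat\theta$ satisfies*

$$\mathbb P(\|\hat\theta(Y)-\theta\|\le r)\le Cr\Big[\frac1\delta+\Big(\frac1d\sum_{i\in\mathcal I}N_iL_i^2\Big)^{1/2}\Big].$$

*Proof.* Let $U$ be the orthogonal complement of $e_1$ and the $x_i$ with $i\notin\mathcal I$. Let $P$ project onto $U$, and let $k=\dim U\ge(d-1)/2$. Put $G_i=(g_0+W_1)'((e_1+\theta)^Tx_i)$. By (8), $|G_i|\le1$ and $\|\nabla_\xi G_i\|\le1$. For $u\in U$, the operator

$$\mathcal D_u=u^T\nabla_\theta-\sum_{i\in\mathcal I}(u^Tx_i)\,G_i\,w_i^T\nabla_\xi$$

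annihilates $Y$. The joint density $\Pi$ of $(\theta,\xi)$ is $C^1$ with compact support. For smooth $F$, integration by parts therefore gives $\mathbb E[\mathcal D_uF]=-\mathbb E[F\,u^TS]$, where

$$S=P\nabla_\theta\log\Pi-\sum_{i\in\mathcal I}T_iPx_i,\qquad T_i=\Pi^{-1}\operatorname{div}_\xi(\Pi G_iw_i).$$

Given $\theta$, the variable $T_i$ has mean zero and depends only on the coefficients in $\Lambda(i)$. The coordinates of $\nabla_\xi\log\Pi$ are independent and centred, with variance $\pi^2$, so $\mathbb E[T_i^2\mid\theta]\le CL_i^2$. A beta integral gives $\mathbb E\|\nabla_\theta\log\Pi\|\le(d+3)/\delta$. Since $\|x_i\|^2=d$, it follows that

$$\mathbb E\|S\|\le\frac{d+3}\delta+C\Big(d\sum_{i\in\mathcal I}N_iL_i^2\Big)^{1/2}.$$

Suppose first that $\hat\theta$ is smooth, and put $v=P(\theta-\hat\theta(Y))$. Then $\mathcal D_uv=u$. Take $F=u^Tv\,(r^2+\|v\|^2)^{-1/2}$ and sum over an orthonormal basis of $U$. This yields

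$$\mathbb E\frac{kr^2}{(r^2+\|v\|^2)^{3/2}}\le\mathbb E\|S\|.$$

The integrand is bounded and continuous in $v$, so the inequality extends to measurable $\hat\theta$ by approximation. On $\{\|v\|\le r\}$ the integrand is at least $k/(2^{3/2}r)$. ∎

For $m\ge2$, join $i$ and $j$ by an edge of colour $l\in\{1,2\}$ when $|e_l^T(x_i-x_j)|\le5h$. A *cluster* is a connected component of one colour, possibly a single point. Let $\Gamma$ be the bipartite multigraph whose vertices are the clusters and whose edges are the sample points, each joining its two clusters. Let $n_i$ count the sample points in the component of $\Gamma$ containing $i$. Solving edge equations on an acyclic random graph is an idea familiar from perfect hashing [15].

**Lemma 5.** *For small $\epsilon$, the graph $\Gamma$ is a forest with probability at least $1-C\epsilon^2$. Moreover $\mathbb P(n_i\ge k)\le(C\epsilon)^{k-1}$.*

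*Proof.* By Proposition 1, the density of $(e_1^Tx,e_2^Tx)$ is at most $C$ times a product of two fixed Gaussian densities. Consider a prescribed connected coloured multigraph with $k$ edges in which each colour forms a forest. Integrating out leaves in each coordinate shows that it occurs with probability at most $(Ch)^k$.

At most $(2en)^{k-1}$ coloured trees on $k$ vertices contain $i$. This proves the second claim.

Suppose there are $k_l$ clusters of colour $l$, and that $\Gamma$ has $k_0$ components. Choose a spanning forest in each colour. Their union has $n$ vertices, $2n-k_1-k_2$ edges and $k_0$ components. Its cycle rank is $n-k_1-k_2+k_0$, which is also that of $\Gamma$. So if $\Gamma$ has a cycle, the coloured graph has a cycle using both colours. The expected number of such cycles is at most $\sum_{k\ge2}(2n)^k(Ch)^k\le C\epsilon^2$. ∎

Define

$$\varepsilon_1=\frac{d}{n^{s+1}\log^{s-1}(n/d)},\qquad\varepsilon_m=\frac{\sqrt d}{n^{s+1/2}}\quad(m\ge2).\tag{9}$$

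**Theorem 4.** *Let $m\ge1$ and $n\ge Cd$. For every estimator $\hat A$ there is $f\in\mathcal F_m$ with $\mathbb P(D(A,\hat A)\le c\,\varepsilon_m)\le\gamma$.*

*Proof.* Take $\delta=\epsilon\,\varepsilon_m/100$, and let $A(\theta)$ be the direction matrix of (7). Let $\hat\theta$ minimize $D(A(\cdot),\hat A)$ over the ball of radius $\delta$. Since $D(A(\theta),A(\theta'))\ge\|\theta-\theta'\|/2$, we have $\|\hat\theta-\theta\|\le4D(A(\theta),\hat A)$. We shall show that, on average over $f$ and the sample,

$$\mathbb P(\|\hat\theta-\theta\|\le r)\le C\epsilon+C_\epsilon\,r/\varepsilon_m.\tag{10}$$

The theorem follows by choosing first $\epsilon$ and then $r/\varepsilon_m$ small.

*The case $m\ge2$.* For $l=1,2$ use the bumps $c_1h^s\chi(z/h-k)$, with $k\in\mathbb Z$ and $|k|h\le2\sqrt d$. Use none for $l>2$. Then (8) holds for small $c_1$.

We have $|\theta^Tx_i|\le\delta\sqrt d\le h/2$. So each sample point has, in each colour, a bump that equals $c_1h^s$ at that point for all $\theta$. Also, points touched by a common bump lie in one cluster of that colour.

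Suppose $\Gamma$ is a forest. By removing leaves, order the points of each component so that every point has a cluster containing no later point. Assign to each point its bump in the colour of that cluster. The assigned bumps vanish at sample points outside the component. Within it, the corresponding square submatrix of $M(\theta)$ is $c_1h^s$ times a triangular matrix with unit diagonal and entries in $[0,1]$.

Inverting this matrix gives vectors $w_i(\theta)$ for all $i$, with $L_i=2^{n_i}/(c_1h^s)$. Let $\Lambda(i)$ consist of all bumps touching the component of $i$, so that $N_i=n_i$. For small $\epsilon$, Lemma 5 gives

$$\mathbb E\sum_iN_iL_i^2\le C_\epsilon n^{2s+1}.$$

Lemma 4 and Jensen's inequality now yield (10).

*The case $m=1$.* Put $t=n^s\varepsilon_1$ and $h_j=2^{-j}h$. Use the bumps

$$c_12^{-j/2}h_j^s\,\chi(z/h_j-k)\,(z/h_j-k)^p,$$

for integers with $0\le p\le s$, $\ t/16\le2^{-j}\le1$ and $|k|h_j\le2\sqrt d$. Again (8) holds for small $c_1$.

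Let $z_i=e_1^Tx_i$ and $z_i^\theta=(e_1+\theta)^Tx_i$, so that $|z_i^\theta-z_i|\le th/100$. For fixed $i$, list the numbers $\min(1,|z_i-z_{i'}|/h)$, $i'\ne i$, as $r_1\le r_2\le\cdots$. Set

$$\sigma_i=r_1\cdots r_s\sqrt{r_{s+1}},\qquad\mathcal I=\{i:\sigma_i\ge t\}.$$

Let $i\in\mathcal I$, so that $r_1\ge t$. Choose $j$ with $r_{s+1}/16<2^{-j}\le r_{s+1}/8$, and let $k$ be an integer nearest to $z_i/h_j$. Consider

$$\chi(z/h_j-k)\prod_{i'}\frac{z-z_{i'}^\theta}{z_i^\theta-z_{i'}^\theta},$$

where the product is over the at most $s$ other points with $|z_i-z_{i'}|<r_{s+1}h$. This function equals $1$ at $z_i^\theta$ and $0$ at every other $z_{i'}^\theta$. As a polynomial in $z/h_j-k$, the product has coefficients at most $Cr_{s+1}^s/(r_1\cdots r_s)$. Expanding in the bumps therefore gives $w_i(\theta)$ with $L_i=Ch^{-s}/\sigma_i$.

Let $\Lambda(i)$ consist of the bumps whose supports meet $[z_i-h,z_i+h]$. We may then take $N_i$ to be the number of $z_{i'}$ within $6h$ of $z_i$, including $z_i$. We have $\mathbb EN_i\le C$, and we claim that

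$$\mathbb E\big[N_i\mathbf 1\{\sigma_i\le v\}\big]\le C\epsilon\,v\log^{s-1}(e/v)\qquad(0<v<1).\tag{11}$$

On this event, exactly $p$ of $r_1,\dots,r_{s+1}$ are below $1$, for some $p\ge1$. There are at most $n^p$ choices for the corresponding points, and their normalized distances have joint density at most $(Ch)^p$. By (2), the constraint $\sigma_i\le v$ cuts out volume at most $Cv\log^{s-1}(e/v)$ in $[0,1]^p$. For $p=s+1$ this uses $\int_0^1r^{-1/2}dr<\infty$. The remaining points add at most $C$ to the conditional mean of $N_i$. Summing over $p$ proves (11).

Note that $t\log^{s-1}(e/t)\le Cd/n$. By (11) and Markov's inequality, $\mathcal I$ omits more than $(d-1)/2$ indices with probability at most $C\epsilon$. Summing over dyadic ranges of $\sigma_i$ gives

$$\mathbb E\sum_{i\in\mathcal I}N_i\sigma_i^{-2}\le Cn\,t^{-1}\log^{s-1}(e/t)\le Cd/t^2.$$

Lemma 4 and Jensen's inequality yield (10). ∎

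The same forest also produces poor interpolants.

**Proposition 2.** *Let $m\ge2$, $n\ge Cd$ and $f(x)=\sum_{l\le m}g_0(e_l^Tx)$. With probability at least $1-\gamma$, some interpolant has $D(A,B)\ge c\,n^{-s}\log^{-3/2}n$.*

*Proof.* Fix $\epsilon$ small. By Lemma 5 and Proposition 1, with probability at least $1-\gamma$ the graph $\Gamma$ is a forest, all $n_i\le C\log n$, and all $|e_1^Tx_i|,|e_d^Tx_i|\le C\sqrt{\log n}$.

Let $b=e_1\cos\phi+e_d\sin\phi$ with $\phi=c_\epsilon n^{-s}\log^{-3/2}n$. Then $|(b-e_1)^Tx_i|\le C\phi\sqrt{\log n}\le h$. Give one vertex of each tree the value $0$. Proceeding outwards, give values to the others so that the two ends of edge $i$ sum to $g_0(e_1^Tx_i)-g_0(b^Tx_i)$. All values have modulus at most $Cc_\epsilon n^{-s}$.

Clusters of colour $l$ span intervals more than $5h$ apart. So there is a smooth $W_l$ that takes each cluster's value within distance $h$ of its interval and satisfies $\|W_l^{(j)}\|_\infty\le Cc_\epsilon n^{-s}h^{-j}$ for $j\le s$. This is at most $\kappa/4$ when $c_\epsilon$ is small. Replace the first two terms of $f$ by $(g_0+W_1)(b^Tx)$ and $(g_0+W_2)(e_2^Tx)$. The result is an interpolant with $D(A,B)=\sin\phi$. ∎

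### 3.4. The optimal rates

Theorems 1–4 and Proposition 2 together give our main result.

**Theorem 5 (Main approximation theorem).** *Under the assumptions of Section 2, let $n\ge Cd$, and let $\varepsilon_m$ be given by (9).*

1. *Some estimator has error at most $C\varepsilon_m$ with probability at least $1-\gamma$, for every $f\in\mathcal F_m$.*
2. *Every estimator has error at least $c\,\varepsilon_m$ with probability at least $1-\gamma$, for some $f\in\mathcal F_m$.*
3. *For $m=1$, the bound in part 1 holds for all interpolants simultaneously. For $m\ge2$, the best bound valid in this sense for all interpolants lies between $c\,n^{-s}\log^{-3/2}n$ and $Cn^{-s}$.*

| | Best estimator | Worst interpolant |
|---|---|---|
| $m=1$ | $d\,n^{-s-1}\log^{1-s}(n/d)$ | same order |
| $m\ge2$ | $\sqrt d\,n^{-s-1/2}$ | $n^{-s}$, within a factor $\log^{3/2}n$ |

**Table 1.** Orders of the error in the directions over $\mathcal F_m$, from $n\ge Cd$ exact random samples.

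**Remark 1.** In the twice differentiable setting of [1], the two minimax rates are $d/(n^3\log(n/d))$ and $\sqrt d/n^{5/2}$. The gap does not come from the two forms of (A3), or from poor conditioning. Both lower bounds perturb the same profile $g_0$ and orthonormal directions.

**Remark 2.** Let $G\in C^2[-1,1]$ be a fixed profile on the unit sphere, whose first nonzero derivative at $0$ has order $k\in\{1,2\}$. These are the two cases compared in [1]. For large $d$, a constant multiple of $d^{k/2}(G(z/\sqrt d)-G(0))$ satisfies (A3) with $R=1$, and satisfies (A1) with $s=2$ on $[-2,2]$. The constants depend only on $G$. The proof of Theorem 1 uses (A1) on that interval alone.

Hence $O(d)$ base points determine $a$ to within $O(d^{-2})$ in both cases, including the one where [1] uses $O(d^4)$ values. The method of [1] is a convex program, however, whereas we give no efficient way to find an interpolant.

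## 4. CONCLUSIONS

We have found the minimax rates for learning the directions of a fixed number of well-conditioned, nondegenerate ridges from exact random samples. For this kind of data a single ridge is exceptional. Accidental near coincidences give it the exponent $s+1$, and any exact fit in the class exploits them. With two or more ridges the exponent is $s+\frac12$, and an arbitrary exact fit guarantees only $s$. It remains open whether these rates can be attained in polynomial time from $O(d)$ samples, and what they become for linearly dependent directions or for growing $m$.
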